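# Efficiency Loss in a Resource Allocation Game with No-Regret Users

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study proportional allocation of a link among users with nonnegative, nondecreasing, continuous, concave utilities. Johari and Tsitsiklis showed that Nash equilibria attain at least 3/4 of the optimal aggregate utility. For coarse correlated equilibria, which describe the outcomes of no-regret learning, the published bounds place the worst case between 1/2 and 3/4. We prove that it lies between 0.68 and 0.695. Thus most of the Nash guarantee survives, but not all of it. The same argument yields 3/4 whenever the price is deterministic. For networks with $J\ge2$ links, we show that the worst case lies between $1/(J+1)$ and $1/J$. The order $1/J$ is also tight for Bayes–Nash equilibria with independent types, when links that receive no bids are shared equally.

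## 1 Introduction

In Kelly's mechanism [1], users bid for a congested link, pay their bids, and receive rates in proportion to them. Johari and Tsitsiklis [2] proved that, with concave utilities, a Nash equilibrium of this mechanism attains at least 3/4 of the optimal aggregate utility.

Users who adjust their bids over time need not reach a Nash equilibrium. A weaker assumption is that they have *no regret*: in the long run, each does as well as with the best fixed bid in hindsight [3]. The corresponding solution concept is the *coarse correlated equilibrium*. For many games, efficiency bounds extend to this concept without loss [4]. The proof in [2] does not extend in this way, because it linearizes each utility at a single equilibrium allocation.

Syrgkanis and Tardos [5] established a guarantee of $2-\sqrt3$ for coarse correlated equilibria. Caragiannis and Voudouris [6] raised it to 1/2, which is the best published bound we know, and asked whether 3/4 is the true value. Christodoulou, Sgouritsa, and Tang [7] extended the bound 1/2 to subadditive utilities over several resources. More is known for special utilities. In the linear case, no-regret users earn their Nash payoffs on average [8], and in the logarithmic case, particular learning rules converge to equilibrium [9]. Other work improves the Nash guarantee by changing the mechanism [10, 11].

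We keep the mechanism and the general concave utilities of [2]. Our main result is that, on a single link, the worst case efficiency of coarse correlated equilibria is at least 0.68 and less than 0.695. This answers the question of [6] negatively for these equilibria, and reduces the gap between the bounds from 0.25 to 0.015. We do not determine the exact constant.

The proof builds on [6], where each user deviates to the expected price times her optimal rate, and utilities are bounded below by capped linear functions. Our deviation mixes the optimal rate with the user's *average equilibrium rate*. As in the smoothness framework [4], we compare the outcome of the deviation with both the optimum and the equilibrium. The main new step reduces this comparison, for all utilities at once, to three conditions on a single concave function determined by the distribution of the price.

Section 2 gives the model and the earlier bounds. Section 3 proves the main result, Theorem 3. Section 4 shows that no constant guarantee holds in general networks, and finds the correct order. Section 5 concludes.

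## 2 Background

There are $R$ users and one link, whose capacity we normalize to 1. Throughout Sections 2 and 3, each utility $U_r:[0,1]\to[0,\infty)$ is concave, nondecreasing, and continuous. We write $\boldsymbol d^S$ for an optimal solution of

*SYSTEM:* maximize $\sum_rU_r(d_r)$ subject to $\sum_r d_r\le1$ and $\boldsymbol d\ge0$.

User $r$ bids $w_r\ge0$, and the price is $\mu=\sum_rw_r$. She receives the rate $d_r=w_r/\mu$, or zero if $w_r=0$. Her payoff is $Q_r(w_r;\boldsymbol w_{-r})=U_r(d_r)-w_r$.

A random bid vector $\boldsymbol w$ with finite mean has *regrets at most* $\epsilon_r\ge0$ if

$$E\,Q_r(w_r;\boldsymbol w_{-r})\ge E\,Q_r(y;\boldsymbol w_{-r})-\epsilon_r\quad\text{for all } r \text{ and all constants } y\ge0. \tag{1}$$

It is a *coarse correlated equilibrium* if (1) holds with every $\epsilon_r=0$. Nash equilibria are the deterministic case. If $\boldsymbol w$ is the bid vector in a uniformly chosen round of repeated play, then (1) bounds the users' average regrets.

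We record the two closest earlier results for comparison. Neither is used in our proofs.

**Theorem 1 (Johari and Tsitsiklis, [2])** *Every Nash equilibrium satisfies $\sum_rU_r(d_r)\ge\frac34\sum_rU_r(d_r^S)$, and the constant is best possible.*

**Theorem 2 (Caragiannis and Voudouris, [6])** *Every coarse correlated equilibrium satisfies $E\sum_rU_r(d_r)\ge\frac12\sum_rU_r(d_r^S)$.*

## 3 Price of Anarchy of the Single Link Game

**Theorem 3** *Let every $U_r$ be nonnegative, concave, nondecreasing, and continuous. If $\boldsymbol w$ has regrets at most $\epsilon_r$, then*

$$E\sum_rU_r(d_r)\ \ge\ 0.68\sum_rU_r(d_r^S)-\frac52\sum_r\epsilon_r .$$

*If $\boldsymbol w$ is a coarse correlated equilibrium whose price is deterministic, then 0.68 can be replaced by 3/4.*

*On the other hand, some game with strictly increasing, continuously differentiable utilities of this kind has a coarse correlated equilibrium with*

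$$E\sum_rU_r(d_r)<0.695\sum_rU_r(d_r^S).$$

The proof occupies the rest of this section. Section 3.1 reduces the lower bounds to conditions on the price, Section 3.2 verifies those conditions, and Section 3.3 constructs the inefficient equilibrium.

If $E\mu=0$, an arbitrarily small bid wins the whole link. Then (1) gives $U_r(1)-U_r(0)\le\epsilon_r$, and both lower bounds follow. Otherwise we rescale money, and assume in Sections 3.1 and 3.2 that $E\mu=1$.

### 3.1 Reduction to the Distribution of the Price

For $a\ge0$ and $x>0$, define

$$N(a)=\Big(E\big[(1-a/\sqrt\mu)_+^2\big]\Big)^{1/2},\qquad F(x)=\min_{a\ge0}\big\{N(a)^2+a^2x\big\},$$

and let $F(0)=0$. Here and below, an integrand that involves division by $\mu$ is taken to be zero on $\{\mu=0\}$.

The function $N$ is continuous and convex, being the $L^2$ norm of a nonnegative convex function of $a$, and $N(0)\le1$. The function $F$ is nondecreasing and concave. Since $(1-v)_+\le1/(4v)$ for $v>0$, we have

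$$N(a)\le\frac1{4a},\qquad F(x)\le\frac{\sqrt x}{2}. \tag{2}$$

Let $K$ be the set of pairs $(\eta,\Delta)$ of positive numbers with $F(\Delta/\eta)\le\Delta$.

**Lemma 4**

1. *If a random variable $V\ge0$ vanishes on $\{\mu=0\}$ and $E[V/\mu]\le x$, then $E[V/(1+V)]\le F(x)$.*
2. *The set $K$ is convex. If $(\eta,\Delta)\in K$ and $0<\tau\le1$, then $(\tau\eta,\ \tau\Delta+1-\tau)\in K$.*

*Proof of Lemma.* For every $v\ge0$,

$$\frac V{1+V}\le(1-v)_+^2+v^2V.$$

This is clear for $v\ge1$, and for $v<1$ it rearranges to $1/(1+V)+v^2(1+V)\ge2v$. Taking $v=a/\sqrt\mu$ proves the first claim.

A pair belongs to $K$ exactly when $N(a)^2/\Delta+a^2/\eta\le1$ for some $a\ge0$. This expression is jointly convex in $(a,\eta,\Delta)$, so $K$ is convex. For the last claim, replace $a$ by $\tau a$. Since $N(\tau a)\le\tau N(a)+1-\tau$, the Cauchy–Schwarz inequality gives

$$\frac{N(\tau a)^2}{\tau\Delta+1-\tau}+\frac{(\tau a)^2}{\tau\eta}\le\tau\frac{N(a)^2}\Delta+1-\tau+\tau\frac{a^2}\eta\le1.\qquad\square$$

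The next lemma bounds the value of a deviation to a user whose utility is capped at rate $t$. The variable $s$ will be the fraction of the cap that she lacks under $\boldsymbol w$.

**Lemma 5** *Let $0<t\le1$, and let $s\in[0,1]$ be a random variable with mean $S$, arbitrarily correlated with $\mu$. Set $\Gamma(0)=0$ and*

$$\Gamma(\eta)=E\min\Big\{1,\ \frac{\eta}{t\eta+(1-t+ts)\mu}\Big\},\qquad\eta>0.$$

*If $(\eta,\Delta)\in K$ and $F(S/\eta)\le\Delta$, then $\Gamma(\eta)\ge1-\Delta$.*

*Proof of Lemma.* Let $\varphi=E(1-\eta/\mu)_+$. We first show that $\varphi\le\Delta$. The variable $V_0=(\mu-\eta)_+/\eta$ satisfies $E[V_0/(1+V_0)]=\varphi$ and $E[V_0/\mu]=\varphi/\eta$. If $\varphi>\Delta$, then $V_1=(\Delta/\varphi)V_0$ satisfies $E[V_1/\mu]=\Delta/\eta$ and $E[V_1/(1+V_1)]>\Delta$. By Lemma 4, this contradicts $(\eta,\Delta)\in K$.

Now let $V=\big(ts\mu+(1-t)(\mu-\eta)\big)_+/\eta$. Then $1-\Gamma(\eta)=E[V/(1+V)]$, and

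$$E[V/\mu]\le\frac{tS+(1-t)\varphi}{\eta}\le\frac{\max\{S,\Delta\}}\eta .$$

Lemma 4 and the two hypotheses give $1-\Gamma(\eta)\le\Delta$. $\square$

Given $\ell,\theta,\lambda\in(0,1)$, write

$$\kappa=1-\theta,\qquad T(x)=\kappa\ell+\frac{\theta x}{1+\lambda x}.$$

The function $T$ is concave, and $T(1/(1-\lambda))=\kappa\ell+\theta$.

**Lemma 6** *Suppose that*

$$F(\kappa/\lambda)\le\kappa, \tag{A}$$

$$F(\kappa\ell)\le\kappa\ell, \tag{B}$$

$$F(x)\le T(x)\quad\text{for }0\le x\le1/(1-\lambda). \tag{C}$$

*Then $E\sum_rU_r(d_r)\ge(1-\ell)\sum_rU_r(d_r^S)-\kappa^{-1}\sum_r\epsilon_r$.*

*Proof of Lemma.*

*Step 1: In the setting of Lemma 5, every $\zeta\in[0,1]$ satisfies*

$$\Gamma\big(\lambda(1-S)+(1-\lambda)\zeta\big)\ge\theta(1-S)+\kappa(1-\ell)\zeta. \tag{3}$$

Since $\Gamma$ is concave, it suffices to treat $\zeta=0$ and $\zeta=1$.

For $\zeta=0$, we may assume that $\tau=1-S>0$. By (A) and Lemma 4, the pair $(\eta,\Delta)=(\tau\lambda,1-\theta\tau)$ lies in $K$. Since $S\le\Delta$, Lemma 5 applies.

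For $\zeta=1$, take $(\eta,\Delta)=(1-\lambda S,\ \kappa\ell+\theta S)$. Condition (C) gives $F(S/\eta)\le T(S/\eta)=\Delta$. If $S\ge\ell$, then $\Delta\le S$, so the pair lies in $K$. If $S<\ell$, it is a convex combination of the pairs for $S=\ell$ and $S=0$, and the latter lies in $K$ by (B). In both cases Lemma 5 gives (3).

*Step 2: The deviation.* Let

$$y_r=\lambda\,E d_r+(1-\lambda)\,d_r^S,$$

and let $D_r$ be the rate that user $r$ obtains by bidding $y_r$. We claim that, for $0<t\le1$,

$$E\min\{D_r,t\}\ge\theta\,E\min\{d_r,t\}+\kappa(1-\ell)\min\{d_r^S,t\}. \tag{4}$$

If $y_r=0$, the right side vanishes. Otherwise $D_r=y_r/(y_r+(1-d_r)\mu)$. Take $s=1-\min\{d_r,t\}/t$ and $\zeta=\min\{d_r^S,t\}/t$, and let $\eta$ be the argument of $\Gamma$ in (3). Then $y_r\ge t\eta$ and $1-d_r\le1-t+ts$. Hence $E\min\{D_r,t\}\ge t\,\Gamma(\eta)$, and (4) follows from (3).

*Step 3: Summation.* By concavity, monotonicity, and continuity, $U_r(d)=U_r(0)+\int\min\{d,t\}\,\nu_r(dt)$ for a nonnegative measure $\nu_r$ on $(0,1]$. Integrating (4), and using $U_r(0)\ge0$, we obtain

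$$E\,U_r(D_r)\ge\theta\,E\,U_r(d_r)+\kappa(1-\ell)U_r(d_r^S).$$

Also $\sum_ry_r\le1=\sum_rEw_r$. Summing (1) therefore gives

$$E\sum_rU_r(d_r)+\sum_r\epsilon_r\ \ge\ \theta\,E\sum_rU_r(d_r)+\kappa(1-\ell)\sum_rU_r(d_r^S),$$

which rearranges to the claim. $\square$

### 3.2 Choice of the Deviation

We will compare $F$ with

$$F_q(x)=\frac{qx}{q^2+x},$$

which is its value when the price equals $1/q$ with probability $q$ and zero otherwise. This is the case $n=\sqrt q$, $m=q$ of the function $G$ below.

**Lemma 7** *Let $n,m>0$ and $G(x)=n^2x/(m^2+x)$.*

1. *If $N(a)\le n-ma$ at $a=nm/(m^2+x_0)$, then $F$ lies below the line $(n-ma)^2+a^2x$, and this line meets $G$ at $x_0$.*
2. *If $\lambda m^2\le1$ and $n\le m\sqrt\theta+\sqrt{\kappa\ell(1-\lambda m^2)}$, then $G\le T$ on $[0,\infty)$.*
3. *If $F_q\le T$ and $\theta\le8\lambda\kappa\ell$, then $F\le T$ on $[0,q^2]$.*

*Proof of Lemma.* The first claim follows by substitution. For the second, let $x>0$ and $S=x/(1+\lambda x)$. By Cauchy–Schwarz,

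$$n^2\le(\theta S+\kappa\ell)\,(m^2/S+1-\lambda m^2)=T(x)\,(m^2+x)/x .$$

For the third, the derivative of $T(x)/\sqrt x$ has the sign of

$$\frac{\theta x(1-\lambda x)}{(1+\lambda x)^2}-\kappa\ell\ \le\ \frac\theta{8\lambda}-\kappa\ell\ \le\ 0.$$

At $x=q^2$ we have $T(x)\ge F_q(x)=\sqrt x/2$. Hence $T(x)\ge\sqrt x/2$ on $[0,q^2]$, and (2) applies. $\square$

We can now prove the assertion about deterministic prices. If $\mu\equiv1$, then $F(x)=x/(1+x)$. Take $\lambda=\theta$ and $\ell=(1+\sqrt\theta)^{-2}$. Conditions (A) and (B) are immediate, and (C) follows from Lemma 7(2) with $n=m=1$. Letting $\theta\to1$ in Lemma 6 gives the factor 3/4. In particular, we recover the lower bound of Theorem 1.

For random prices, (B) prevents us from taking $\theta$ close to 1. The general lower bound in Theorem 3 follows from Lemma 6 and the next lemma.

**Lemma 8** *Let $\ell=0.32$. For every price distribution with mean 1, there exist $\theta\in(0,3/5]$ and $\lambda\in(0,1)$ satisfying* (A), (B), *and* (C).

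*Proof of Lemma.*

*Step 1: The case $F(0.128)\le0.128$.* Take $\theta=3/5$. Then $\kappa\ell=0.128$, so (B) holds. Let

$$q=\max\{4/5,\ E\min(3\mu,1)\},\qquad\lambda=(q-\kappa)/q^2 .$$

Then $3/5\le\lambda\le5/8$ and $1/2\le\lambda q\le3/5$. We claim that, for $\sqrt{q/12}\le u\le\lambda q$ and $a=u/\sqrt q$,

$$(1-a/\sqrt\mu)_+^2\le(1-u)\big[uq\mu+(1-2u)\min(3\mu,1)\big]. \tag{5}$$

Both sides vanish at $\mu=0$. For $\mu>0$, put $v=a/\sqrt\mu$ and $\Lambda=(1-u)(uq\mu+1-2u)$. Expanding gives

$$v^2\big[\Lambda-(1-v)^2\big]=(v-u)^2\big[2v+u-(v+u)^2\big].$$

The last factor is concave in $v$. It is nonnegative at $v=0$ and $v=1$, because $u\le3/5$. Hence $(1-v)_+^2\le\max\{\Lambda,0\}$ for all $v$.

Suppose $u\le1/2$. Then $\Lambda\ge0$, so (5) holds for $\mu\ge1/3$. For $\mu\le1/3$, the right side divided by $\mu$ is constant. The left side divided by $\mu$ is $v^2(1-v)_+^2/a^2$, which is largest at $\mu=1/3$ because $v\ge a\sqrt3\ge1/2$. Thus (5) holds everywhere.

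Suppose $u>1/2$. Then the right side of (5) is at least $\Lambda$. It is also nonnegative, since

$$uq-3(2u-1)\ge3-\lambda q(6-q)=(1-q)(2.4-q)/q\ge0 .$$

This proves (5).

The case $u>1/2$ arises only if $q>4/5$, when $q=E\min(3\mu,1)$. Taking expectations in (5) therefore gives $N(a)\le\sqrt q-qa$ in both cases. Apply Lemma 7(1) with $u=q^2/(q^2+x_0)$. We find that $F\le F_q$ on $[\kappa/\lambda,x_1]$, where $\kappa/\lambda\le q^2$ and $x_1$ corresponds to $u=\sqrt{q/12}$. Since $F_q(\kappa/\lambda)=\kappa$, condition (A) holds.

By Lemma 7(2), we have $F_q\le T$ provided that

$$q\big(1-\sqrt{0.6q}\big)^2+0.128\,q\le0.1792 .$$

With $v=\sqrt{0.6q}$, the left side has derivative $(1-v)(1-2v)+0.128>0$ in $q$. At $q=1$ it is less than $0.1789$, so the inequality holds. Since $\theta\le8\lambda\kappa\ell$, Lemma 7(3) now gives $F\le T$ on $[0,x_1]$.

Beyond $x_1$ we use the line $q(1-\sqrt{q/12})^2+x/12$, which bounds $F$ and meets $F_q$ at $x_1$. At $x=1/(1-\lambda)$, its value is at most $0.506+0.213$ if $q\ge0.99$, and at most $0.503+0.223$ otherwise. Both are below $T(1/(1-\lambda))=0.728$. Concavity of $T$ completes the proof of (C).

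*Step 2: Bounds on $F$ in the remaining case.* Assume from now on that $F(0.128)>0.128$. By (2), there is $h\in(0.128,1/4]$ with $F(h)=h$. By concavity, $F(x)\ge x$ for $x\le h$, and (B) holds whenever $\kappa\ell\ge h$.

Let $q\in[1/2,1)$ satisfy $q(1-q)\le h$. The definition of $F$ gives

$$N(b)^2\ge(1-b^2)\,q(1-q)\quad\text{for all }b\ge0. \tag{6}$$

Consider

$$\psi(v)=v^2\big[(2q-1)(1-v/2)_+^2+(1-q/2)(1-v)_+^2\big].$$

Its derivative on $[0,1]$ is $3v(1-v)(q-v)$, and it is nonincreasing for $v\ge1$. Thus $\psi(v)\le\psi(q)$. Divide by $v^2$, substitute $v=\sqrt{q/\mu}$, and take expectations:

$$(2q-1)N(\sqrt q/2)^2+(1-q/2)N(\sqrt q)^2\le(2q-1)\,q(1-q/2)^2+(1-q/2)\,q(1-q)^2 .$$

Together with (6) at $b=\sqrt q$, this yields

$$N(\sqrt q/2)\le\sqrt q\,(1-q/2) \tag{7}$$

for $q>1/2$. The case $q=1/2$ follows by continuity, since every larger $q$ then satisfies our hypothesis.

By (2) and (7), the inequality $N(a)\le\sqrt q-qa$ holds at $a=1/(2\sqrt q)$ and at $a=\sqrt q/2$. By convexity it holds between them. Lemma 7(1) shows that $F\le F_q$ on $[q^2,q(2-q)]$. It also shows that $F$ lies below the line

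$$L(x)=q(1-q/2)^2+qx/4,$$

which meets $F_q$ at $q(2-q)$.

We claim that (C) follows from the two inequalities

$$\theta\le8\lambda\kappa\ell,\qquad\sqrt{\theta q}+\sqrt{\kappa\ell(1-\lambda q^2)/q}\ge1, \tag{8}$$

together with either one of the following:

$$L\big(1/(1-\lambda)\big)\le\kappa\ell+\theta, \tag{9}$$

$$m\sqrt\theta+\sqrt{\kappa\ell(1-\lambda m^2)}\ge1\quad\text{for some }0<m\le m_q:=q+2/\sqrt q-2. \tag{10}$$

Indeed, by Lemma 7, (8) gives $F\le T$ on $[0,q(2-q)]$, and $L\le T$ at the right endpoint. Under (9), concavity of $T$ finishes the argument.

Under (10), Lemma 7(2) gives $x/(m_q^2+x)\le T(x)$ for all $x$. Convexity, (7), and $N(0)\le1$ give $N(a)\le1-m_qa$ on $[0,\sqrt q/2]$. Define $x_2$ by $m_q/(m_q^2+x_2)=\sqrt q/2$. By Lemma 7(1), $F\le T$ on $[x_2,\infty)$ and $L(x_2)\le T(x_2)$. Between $q(2-q)$ and $x_2$, concavity of $T$ gives $F\le L\le T$.

*Step 3: The case $h\le0.16$.* Take $q=0.85$, $\theta=1/2$, and $\lambda=0.486$. Then $q(1-q)\le h\le\kappa\ell$, so Step 2 applies and (B) holds. We have $L(\kappa/\lambda)<0.4997$, which gives (A). The first inequality in (8) is immediate, and the left side of the second exceeds $1.001$. With $m=1.019$, the left side of (10) exceeds $1.002$. Thus (C) holds.

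For $h>0.16$, write $h=q(1-q)$ with $1/2\le q<4/5$, and choose

$$\kappa=h/\ell=\tfrac{25}8\,q(1-q).$$

Then (B) holds. As a function of $q$, the parameter $\theta$ is convex, and its tangent at $p$ is the affine function $\theta_p(q)=\theta-\frac{25}8(q-p)^2$. The second inequality in (8) follows from

$$\Phi_p(q):=\sqrt{q\,\theta_p(q)}+\sqrt{(1-q)(1-\lambda q^2)}\ \ge\ 1 .$$

In both remaining cases $\lambda q^2$ will be convex in $q$. The geometric mean of two nonnegative concave functions is concave, so $\Phi_p$ is concave and need only be checked at the ends of an interval.

*Step 4: The case $3/4\le q<4/5$.* Take $\lambda=2q-9/8$. The inequality $L(\kappa/\lambda)\le\kappa$ reads

$$0.32\,\frac{(1-q/2)^2}{1-q}+\frac q{8q-4.5}\le1.$$

The left side is convex, equals 1 at $q=3/4$, and is below $0.998$ at $q=4/5$. This gives (A).

The inequality $\theta\le1.2\lambda$ holds at both endpoints, hence throughout, and $8\kappa\ell\ge1.28$. The values of $\Phi_{3/4}$ at the two endpoints exceed $1.0014$ and $1.0005$. This gives (8).

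For (10), take $m=1.036$. This is allowed because $m_q$ is decreasing and $m_{4/5}>1.036$. After $\theta$ is replaced by $\theta_{3/4}(q)$ in the first term, the left side of (10) is concave in $q$. Its endpoint values exceed $1.001$ and $1.006$. Thus (C) holds.

*Step 5: The case $1/2\le q\le3/4$.* Here $75/128\le\kappa\le25/32$. Take

$$\lambda=\frac{20\kappa}{375\kappa-188}.$$

This is convex and decreasing in $\kappa$, hence convex and increasing in $q$, and $0<\lambda<0.37$.

To prove (A), we use the inequality

$$k^2\big[(1-2k/7)_+^2+4.6\,(1-4k/5)_+^2\big]\le49/64,\qquad k\ge0.$$

For $k\ge5/4$, it follows from $k(1-2k/7)\le7/8$. On $[0,5/4]$ the left side is a quartic whose only local maximum is at $k=0.7807\ldots$, with value $0.7631\ldots<49/64$.

Substituting $k=1/\sqrt\mu$ and using (6) at $b=4/5$, we obtain $N(2/7)^2\le49/64-1.656\,h$. Hence

$$F(\kappa/\lambda)\le\frac{49}{64}-0.52992\,\kappa+\frac4{49}(18.75\,\kappa-9.4)\le1.0007\,\kappa-0.0017<\kappa .$$

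The first inequality in (8) is equivalent to $426.2\kappa^2-563\kappa+188\ge0$, which holds because the discriminant is negative. Since $q(1-q/2)^2\le8/27$, inequality (9) follows from

$$\Psi_p(q):=0.32+0.68\,\theta_p(q)-\frac8{27}-\frac q{4(1-\lambda)}\ge0 .$$

The function $\Psi_p$ is concave, since $q/(1-\lambda)$ is a product of positive, increasing, convex functions. The following table lists endpoint values, rounded down.

| Interval for $q$ | $p$ | $\Phi_p$ at the endpoints | $\Psi_p$ at the endpoints |
|---|---|---|---|
| $[0.50,\,0.60]$ | 0.59 | 1.0048, 1.0009 | 0.008, 0.014 |
| $[0.60,\,0.64]$ | 0.62 | 1.0001, 1.0003 | 0.014, 0.019 |
| $[0.64,\,0.70]$ | 0.66 | 1.0003, 1.0034 | 0.019, 0.027 |
| $[0.70,\,0.75]$ | 0.74 | 1.0034, 1.0020 | 0.027, 0.007 |

Thus (8) and (9) hold throughout, and (C) follows. $\square$

### 3.3 An Inefficient Equilibrium

As in the worst case of [2], one large user faces many small users. Here the large user occasionally receives the whole link almost for free. This compensates her for bidding too little the rest of the time.

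**Example 1** Let $\tau=0.596/3000$. User 1 has $U_1(d)=d$, and each of 3000 other users has $U_r(d)=0.45\min\{d,\tau\}$. The optimal aggregate utility is 1. Bids are drawn from three states, each user bidding the price times her rate.

| Probability | Price | Rate of user 1 | Rate of each other user |
|---|---|---|---|
| 0.069 | 0.001 | 1 | 0 |
| 0.011 | 0.18 | 0.404 | $\tau$ |
| 0.920 | 0.414 | 0.404 | $\tau$ |

A small user has expected payoff $(0.011\cdot0.27+0.92\cdot0.036)\tau=0.03609\,\tau$. A fixed bid $y$ earns her at most

$$0.036\,\tau+0.414\min\Big\{\tau,\frac y{0.414(1-\tau)}\Big\}-y\ \le\ 0.036\,\tau+0.414\,\tau^2\ <\ 0.03609\,\tau .$$

User 1 has expected payoff

$$0.069\cdot0.999+0.404\,(0.011\cdot0.82+0.92\cdot0.586)=0.29037956 .$$

In the last two states she faces total bids $0.10728$ and $0.246744$. Split the cost of a fixed bid $y$ as $0.011y+0.989y$, and apply $cy/(y+W)-\beta y\le(\sqrt c-\sqrt{\beta W})^2$ to each of these states. Her payoff from deviating is at most

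$$0.069+0.011\big(1-\sqrt{0.10728}\big)^2+\big(\sqrt{0.92}-\sqrt{0.989\cdot0.246744}\big)^2<0.29037 .$$

The distribution is therefore a coarse correlated equilibrium. Its expected aggregate utility is

$$0.069+0.931\,(0.404+0.45\cdot0.596)=0.6948182 .\qquad\square$$

Each user's equilibrium inequality holds with a positive margin that does not depend on $y$. The same distribution therefore remains an equilibrium, with efficiency below 0.695, under all sufficiently small uniform perturbations of the utilities. We may choose the perturbed utilities to be nonnegative, concave, strictly increasing, and continuously differentiable. This completes the proof of Theorem 3.

## 4 General Networks

The bound 3/4 for Nash equilibria holds in every network [2]. We now show that Theorem 3 has no such extension.

There are $J$ links, each of capacity 1. User $r$ bids separately on each link, pays all her bids, and receives a vector $\boldsymbol x_r$ of proportional shares. Her utility $V_r(\boldsymbol x_r)$ is nonnegative, concave, nondecreasing, and continuous, as in [2, Section 5]. A user with a single route has a utility that depends only on her *rate*, the smallest of her shares along the route. *Efficiency* is the ratio of expected aggregate utility to expected optimal aggregate utility.

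**Theorem 9** *Every coarse correlated equilibrium on $J$ links has efficiency at least $1/(J+1)$. For $J\ge2$ and $0<\delta\le1/6$, there is a game with four users, one common route, and utilities linear in the rate, which has a coarse correlated equilibrium of efficiency $1/J+\delta$. Both statements hold under any rule for allocating links that receive no bids.*

*Proof.* Let $M$ be the total payment. If $EM=0$, arbitrarily small bids win every link, so each user already has her largest possible utility. Otherwise normalize $EM=1$.

We use a scaled form of the deviation in [6]. Given an optimal allocation $\boldsymbol x^S$, let user $r$ bid $x^S_{jr}/J$ on link $j$. She receives at least $\boldsymbol x_r^S/(1+JM)$. By concavity and Jensen's inequality, her expected utility is at least $V_r(\boldsymbol x_r^S)/(1+J)$. These deviations cost at most $1=EM$ in total, so summing the equilibrium inequalities proves the lower bound.

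For the example we use a random bottleneck, an idea from [7]. Every user's route contains all $J$ links. User 1 has slope 1 and bids nothing. Three other users have slope $c=1/J+\delta\le2/3$. They bid equal amounts, totaling $1/J$ on one uniformly chosen link and $\delta/J$ on each other link. All payoffs are nonnegative.

Considering only the chosen link, fixed bids $(y_j)$ give user 1 an expected rate of at most $\sum_jy_j$. They give any other user at most $\frac32\sum_jy_j$. Hence no deviation has positive payoff. The aggregate utility is $c$, and the optimum is 1. $\square$

The same order holds under incomplete information. Suppose that the utilities are drawn independently and each user observes only her own. In a *Bayes–Nash equilibrium*, each user's bids maximize her conditional expected payoff. An example with efficiency below $2/\sqrt J$ is given in [7]. We improve this to the optimal order.

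**Theorem 10** *With independent types, every Bayes–Nash equilibrium on $J$ links has efficiency at least $1/(J+1)$. If $J$ is a multiple of 16 and links that receive no bids are shared equally, there is a two-user example with efficiency $16/J$.*

*Proof.* For the lower bound, repeat the preceding argument with $E[\boldsymbol x_r^S\mid V_r]$ in place of $\boldsymbol x_r^S$. The total payment of the other users is independent of $V_r$ and has mean at most 1. Also $V_r(E[\boldsymbol x_r^S\mid V_r])\ge E[V_r(\boldsymbol x_r^S)\mid V_r]$ by concavity.

For the example, arrange the links in $J/16$ blocks of size $4\times4$. User 1 draws a block and one of its rows uniformly. Her route consists of that row and all links outside the block. User 2 independently does the same with a column. Each user's utility equals her rate. Each bids $1/J$ on the four links of her row or column, and zero elsewhere.

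Both rates are $1/2$ if the blocks coincide, and zero otherwise. Each user thus has expected payoff $4/J$. The expected aggregate utility is $16/J$, while the optimum is always 1.

Consider a deviation $(y_j)$ by user 1. If the blocks coincide, bound her rate by her share of the link where the row and column cross. Otherwise, bound it by the average of $Jy_j$ over the column of user 2. Each link lies in that column with probability $4/J$, so bids outside her block earn at most their cost. Her payoff is therefore at most

$$\sum_{j\in\text{row}}\Big(\frac4J\cdot\frac{y_j}{y_j+1/J}-y_j\Big)\le\frac4J .$$

The argument for user 2 is symmetric. $\square$

## 5 Conclusion

On a single link with concave utilities, users with vanishing regret lose at most 32% of the optimal aggregate utility in the long run, and they can lose more than 30.5%. Any loss beyond the Nash bound of 25% requires a fluctuating price. In a network, fluctuation in the location of the bottleneck is far more harmful, and the worst case efficiency is asymptotic to $1/J$. The exact single link constant, which lies in $[0.68,\,0.695)$, remains open.
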